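# The Graph Queries That Stay Rewritable into UC2RPQs, in and beyond DL-Lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query rewriting lets a graph database answer queries under an ontology, but unions of conjunctive two-way regular path queries (UC2RPQs) are not closed under it. Existing algorithms therefore restrict the input query or use a richer target language. We determine how much restriction is necessary, for queries without data tests under walk semantics and TBoxes without disjointness axioms. A UC2RPQ has a UC2RPQ rewriting under every DL-Lite$_{\mathcal R}$ TBox if and only if the minimal graphs that satisfy it have boundedly many leaves and node labels. It then has one under every $\mathcal{ELHI}$ TBox in normal form whose atomic queries have one. Counting only the leaves whose edges all point the same way gives the answer for the logic $\mathcal{ELH}i^{ql}$. Each of the two classes is closed under rewriting in its logic, and is ExpSpace-complete to recognize. Among positive varieties of path languages, those that guarantee rewritability are exactly those that omit $(ab)^*$.

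## 1 Introduction

In a virtual knowledge graph, users pose queries in the vocabulary of an ontology and receive all answers that follow from the ontology and the data. The usual way to achieve this is *query rewriting*, which compiles the ontology into the query. For relational data, the approach rests on a closure property: a union of conjunctive queries can be rewritten into another one under every DL-Lite TBox [7]. A query thus remains usable however the ontology evolves.

For graph data this property fails. The basic query language is now that of UC2RPQs, which can follow paths of unbounded length. Löhnert, Augsten, Okulmus and Ortiz [14] showed that $(rpp^-)^+(x,y)$ has no UC2RPQ rewriting under the single axiom $\exists s.\top\sqsubseteq\exists p.\top$. Building on [12], they restrict the input to *navigational conjunctive queries* (NCQs), whose stars range only over sets of roles, and rewrite these under a logic called $\mathcal{ELH}i^{ql}$.

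Other work varies the ontology language or the target language. Dimartino et al. [11] rewrite instance and conjunctive queries under linear $\mathcal{EL}$. Carral et al. [10] give a sufficient condition for rewriting atomic queries into UC2RPQs in Horn-$\mathcal{ALCHI}$. Nested path queries serve as the target in [1, 15], and Lutz and Sabellek [16] decide rewritability into linear Datalog for a given $\mathcal{EL}$ TBox and conjunctive query. To our knowledge, the question raised by the choice of NCQs has not been asked: *which queries can be rewritten into UC2RPQs under every ontology of the language?*

We answer it with the following results, for queries without data tests and TBoxes without disjointness axioms.

- We characterize these queries, for DL-Lite$_{\mathcal R}$ and for $\mathcal{ELH}i^{ql}$, by a bound on the leaves and node labels of their minimal satisfying graphs. We call them *lean*. Quadratically many TBoxes with at most four axioms suffice as tests (Theorem 1).
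- We give a rewriting algorithm for lean queries. It works for every $\mathcal{ELHI}$ TBox in normal form that has the same kind of role inclusions and whose atomic queries are rewritable. It therefore lifts results on atomic queries, such as [10], to navigational queries.
- We show that, for each of the two logics, the lean queries are the largest class of UC2RPQs that can serve as both source and target language (Theorem 2).
- We prove that leanness is ExpSpace-complete, and PSpace-complete in the absence of quantified variables (Theorem 3).
- We consider query languages whose path expressions range over a positive variety of regular languages. For these, the starred form of the counterexample in [14] is the only obstacle to rewriting (Theorem 4).

Section 2 fixes the terminology. Section 3 introduces lean queries, Section 4 rewrites them, and Section 5 shows how to recognize them. Section 6 treats restrictions on path expressions, and Section 7 concludes. The proofs are in the appendix.

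## 2 Preliminaries

**Ontology language.** A *role* is a role name $r$ or an inverse $r^-$, and $(r^-)^-=r$. A *TBox* is always an $\mathcal{ELHI}$ TBox in normal form, that is, a finite set of axioms
$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\qquad \exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad r\sqsubseteq r'.$$
Here $A,A_j,B$ are concept names or $\top$, and $r,r'$ are roles. We write $\sqsubseteq^*$ for the least preorder on roles that contains the role inclusions and is preserved by inverting both sides.

A TBox has *level 0* if it has no role inclusions, and *level 1* if its role inclusions mention only role names. Every TBox has *level 2*.

A DL-Lite$_{\mathcal R}$ TBox has no conjunctions with $n\ge2$, and its existential restrictions have the form $\exists r.\top$. An $\mathcal{ELH}i^{ql}$ TBox $\mathcal T$ has level 1 and uses inverses only in concepts $\exists r^-.\top$. Moreover, $\mathcal T\not\models B\sqsubseteq A$ whenever $B$ is the right-hand side of a conjunction with $n\ge2$ and $A$ is a *filler*, that is, a concept name that occurs in an axiom $\exists r.A\sqsubseteq C$.

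The last condition reads the locality requirement of [14] up to entailment, as the remark after Lemma 3 there does. Otherwise a forbidden inclusion $B\sqsubseteq A$ could be disguised as $B\sqsubseteq\exists r.D$ and $\exists r.D\sqsubseteq A$.

**Data model.** A *graph* consists of a non-empty set of nodes, concept assertions $A(a)$ and role assertions $r(a,b)$. We identify $r^-(a,b)$ with $r(b,a)$, and interpretations with graphs. A *subgraph* is obtained by deleting nodes and assertions of either kind. An *ABox* is a finite graph over any signature. We do not consider property values.

**Query language.** A *letter* is a role or a test $\langle A\rangle$. A *walk* is a sequence of steps, each of which follows a role assertion or tests a concept assertion at the current node. Its *label* is the resulting word.

A *C2RPQ* is a conjunction of atoms $L(x,y)$, with $L$ a regular language of letters given by an expression or automaton, together with a tuple of answer variables. The tuple may contain repetitions, and the other variables are *quantified*. A *UC2RPQ*, or simply *query*, is a finite union of C2RPQs of the same arity. The *atomic query* $A(x)$ is $\langle A\rangle(x,x)$.

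A *match* of a query chooses a disjunct, an image for each of its variables, and for each atom $L(x,y)$ a walk with label in $L$ from the image of $x$ to that of $y$. We write $G\models q(\vec a)$ if some match in $G$ sends the answer tuple to $\vec a$. We write $\mathcal T,\mathcal A\models q(\vec a)$ if this holds in every model of $\mathcal T$ and $\mathcal A$. Throughout, $\ell$ is the largest number of variables in a disjunct of $q$.

An *NCQ* is a C2RPQ in which each language is a union of tests, a union of expressions $r$ and $r^*$ for roles $r$, or the star of a union of the latter kind.

**Rewritings.** A UC2RPQ $q'$ is a *rewriting* of $q$ under $\mathcal T$ if, for all ABoxes $\mathcal A$ and tuples $\vec a$ of their nodes,
$$\mathcal T,\mathcal A\models q(\vec a)\iff \mathcal A\models q'(\vec a).$$
If it exists, $q$ is *rewritable* under $\mathcal T$. A TBox is *tame* if all atomic queries are rewritable under it. Tameness is necessary for rewriting any query language that includes the atomic queries.

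## 3 Lean Queries

**Definition 1 (Lean Query).** A *support* of $q$ is a pair $(G,\vec a)$ such that $G\models q(\vec a)$, but no proper subgraph of $G$ containing $\vec a$ satisfies $q(\vec a)$.

A node $b$ is a *leaf* if it occurs in a role assertion and all its role assertions link it to the same node $a\ne b$. Its *edge label* is the set of roles $r$ with $r(a,b)$.

A non-empty set of roles is *0-admissible* if it is a singleton. It is *1-admissible* if it contains only role names or only inverses, and it is always *2-admissible*. An *$i$-leaf* is a leaf with an $i$-admissible edge label.

The *$i$-weight* of a graph is its number of $i$-leaves plus its number of concept assertions. A query is *$i$-lean* if the $i$-weight of its supports is bounded.

Supports are finite, and every match in a support uses all its nodes and assertions. Equivalent queries have the same supports. Clearly 2-lean implies 1-lean, which implies 0-lean. Bounding the *size* of supports instead gives equivalence to a union of conjunctive queries, which was studied by Barceló, Figueira and Romero [2].

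**Example 1.** Every NCQ is 2-lean. Each of its walks can be chosen to be a single step or to repeat no node. So every leaf of a support is the image of a variable, and each atom contributes at most one concept assertion.

A query is 1-lean if the words of its languages contain boundedly many tests and boundedly many adjacent roles of opposite direction. Indeed, a walk that passes through a 1-leaf must perform a test there or change direction.

**Example 2.** Consider the queries $L(x,y)$ with answer tuple $(x,y)$ and the following languages.

| $L$ | 0-lean | 1-lean | 2-lean |
|---|---|---|---|
| $(r\langle A\rangle)^*$ and $(rpp^-)^*$ | no | no | no |
| $(rpt^-)^*$ | yes | no | no |
| $(rpt)^*$ | yes | yes | no |
| $(rt)^*$ | yes | yes | yes |

For the negative entries, take a long $r$-path. Give every node but the first the label $A$, or a pendant leaf with edge label $\{p\}$, $\{p,t\}$ or $\{p,t^-\}$, respectively. Each of these graphs is a support.

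For the positive entries, a test-free walk through a 0-leaf reads a factor $cc^-$, which does not occur in the second row. The third row follows from Example 1. In the last row, a visit to a leaf reads $rt$ or $tr$ and can be cut out.

To connect leaves with ontologies, we consider the smallest pieces that a TBox can add to the data.

**Definition 2 (Teeth).** An *$i$-tooth type* of $q$ is a concept name of $q$, or an $i$-admissible set $\{c,d\}$ of roles whose names occur in $q$. We allow $c=d$.

Attaching a *tooth* of type $A$ at a node $a$ adds $A(a)$. Attaching a tooth of type $\{c,d\}$ adds a new node $b$, its *tip*, with $c(a,b)$ and $d(a,b)$. For a fixed type $\theta$ and a set $S$ of nodes of $G$, the graph $G+S$ is $G$ with a tooth attached at each node of $S$.

The query $q$ is *$\theta$-bounded by $k$* if, for all finite $G$, all $S$ and all $\vec a$ in $G$,
$$G+S\models q(\vec a)\ \text{ implies }\ G+S'\models q(\vec a)\text{ for some }S'\subseteq S\text{ with }|S'|\le k.$$
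It is *$\theta$-bounded* if such a $k$ exists.

**Definition 3 (Probes).** Let $s,f,X$ be names that do not occur in $q$. The *probe* $\mathcal P_\theta$ for a tooth type $\theta$ is defined by
$$\begin{aligned}
\mathcal P_A&=\{\exists s.\top\sqsubseteq A\},\\
\mathcal P_{\{c\}}&=\{\exists s.\top\sqsubseteq X,\ X\sqsubseteq\exists c.\top\},\\
\mathcal P_{\{c,d\}}&=\{\exists s.\top\sqsubseteq X,\ X\sqsubseteq\exists f.\top,\ f\sqsubseteq c,\ f\sqsubseteq d\}\qquad(c\neq d).
\end{aligned}$$
If $c$ and $d$ are both inverses, the last three axioms are replaced by $X\sqsubseteq\exists f^-.\top$, $f\sqsubseteq c^-$ and $f\sqsubseteq d^-$.

A probe attaches a tooth at every node with an outgoing $s$-edge. The probe for an $i$-tooth type is a DL-Lite$_{\mathcal R}$ TBox of level $i$, and for $i\le1$ it is also in $\mathcal{ELH}i^{ql}$. The counterexample TBox of [14] is $\mathcal P_{\{p\}}$.

The next lemma extends the counting argument behind that counterexample to arbitrary queries. A related separation of nested from conjunctive path queries appears in [3].

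**Lemma 1.** *If $q$ has a rewriting under $\mathcal P_\theta$ with at most $m$ atoms per disjunct, then $q$ is $\theta$-bounded by $4m+2\ell$.*

**Lemma 2.** *If $q$ is $\theta$-bounded by $k_\theta$ for every $i$-tooth type $\theta$, then its supports have $i$-weight at most $\ell+2\sum_\theta k_\theta$.*

## 4 Rewriting Lean Queries

The canonical model of a TBox and an ABox attaches a tree to every node of the ABox. A support that enters such a tree has a leaf or the image of a variable in it. A lean query therefore needs only boundedly many trees, and the rewriting can use one variable for each root. Between these roots, we describe walks by pairs of automaton states, in the spirit of the treatment of loops in [4, 5].

Fix disjoint automata without $\varepsilon$-transitions for the atoms of $q$. For states $z,z'$ of the same automaton, we use the following notation.

- $L_{zz'}$ is the set of words that lead from $z$ to $z'$.
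- $R_{zz'}$ is the regular set of role words $r_1\cdots r_n$ such that $r'_1\cdots r'_n\in L_{zz'}$ for some roles with $r_j\sqsubseteq^*r'_j$.
- $e_{zz'}$ is a fresh role name.

The query $q^+$ is obtained from $q$ by adding, for each such pair, a transition from $z$ to $z'$ labelled $e_{zz'}$.

**Definition 4 (Summary).** An *$N$-summary* is a pair $(\mathcal B,\vec b)$ with $\mathcal T,\mathcal B\models q^+(\vec b)$. Here $\mathcal B$ is an ABox with nodes among $1,\dots,N$ that uses only the concept names of $\mathcal T$ and $q$ and the roles $e_{zz'}$.

> **Algorithm 1: Rewriting lean queries**
>
> *Input:* $q$, $\mathcal T$, a bound $k$, and a rewriting $q_A$ of $A(x)$ for each concept name $A$ of $\mathcal T$ and $q$.
>
> 1. For each $(k+\ell)$-summary $(\mathcal B,\vec b)$, regard the nodes as variables and $\vec b$ as the answer tuple. Form the conjunction of
>    - $\varepsilon(y,y)$ for each node $y$;
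>    - $R_{zz'}(y,y')$ for each assertion $e_{zz'}(y,y')$;
>    - $q_A(y)$, with fresh quantified variables, for each assertion $A(y)$.
> 2. Distribute conjunction over union, and return the union of all resulting C2RPQs.

**Description of Algorithm 1.** There are finitely many candidate summaries, and each can be checked by query answering in $\mathcal{ELHI}$. A summary names the nodes at which concept names and anonymous elements are needed. Between those nodes, only the role inclusions matter. The number of variables outside the subqueries $q_A$ does not depend on $\mathcal T$.

**Lemma 3.** *Let the supports of $q$ have $i$-weight at most $k$, and let $\mathcal T$ be a tame TBox of level $i$. Then Algorithm 1 returns a rewriting of $q$ under $\mathcal T$.*

**Example 3.** Let $q=(rrr)^*(x,y)$, and let $\mathcal T$ be the probe for $\{r,r^-\}$. At each node with an outgoing $s$-edge, a walk can make a detour of length two. One such node suffices to adjust the length modulo three. Over ABoxes that use only $r$ and $s$, the certain answers are thus given by
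$$(rrr)^*(x,y)\ \lor\ \big(r^*(x,v)\land s(v,v')\land r^*(v,y)\big).$$

Both logics of interest are tame. The rewritings of atomic queries are those of [7] and, in essence, [14]; we also need their shape.

**Lemma 4.** *Atomic queries have 2-lean rewritings under DL-Lite$_{\mathcal R}$ TBoxes, and 1-lean rewritings under $\mathcal{ELH}i^{ql}$ TBoxes.*

We can now state the main result.

**Theorem 1.** *For every UC2RPQ $q$ and every $i\in\{0,1,2\}$, the following are equivalent.*

1. *$q$ is rewritable under every tame TBox of level $i$.*
2. *$q$ is rewritable under $\mathcal P_\theta$ for every $i$-tooth type $\theta$ of $q$.*
3. *$q$ is $\theta$-bounded for every $i$-tooth type $\theta$ of $q$.*
4. *$q$ is $i$-lean.*

*In particular, $q$ is rewritable under all $\mathcal{ELH}i^{ql}$ TBoxes iff it is 1-lean, and under all DL-Lite$_{\mathcal R}$ TBoxes iff it is 2-lean.*

Call a class of queries *closed* under an ontology language if each of its members has, under each TBox of the language, a rewriting in the class.

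**Theorem 2.** *The 1-lean queries form the largest class of UC2RPQs closed under $\mathcal{ELH}i^{ql}$. The 2-lean queries form the largest class closed under DL-Lite$_{\mathcal R}$.*

## 5 Recognizing Lean Queries

Leanness is a semantic property. We decide it through condition 3 of Theorem 1: if a query needs too many teeth, then a stretch of path containing an indispensable tooth can be pumped.

**Theorem 3.** *Let $i\in\{0,1,2\}$.*

1. *Deciding whether a UC2RPQ is $i$-lean is ExpSpace-complete. Hardness holds for Boolean C2RPQs without inverses.*
2. *Without quantified variables the problem is PSpace-complete. Hardness holds for a single atom.*
3. *The supports of an $i$-lean query $q$ have $i$-weight at most $2^{2^{\mathrm{poly}(|q|)}}$, and at most $2^{\mathrm{poly}(|q|)}$ if $q$ has no quantified variables.*

The last item supplies the bound $k$ for Algorithm 1. An exponential number of atoms can be unavoidable.

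**Example 4.** Let $\Sigma=\{r_1,\dots,r_n\}$ be a set of role names. Let $M_j\subseteq\Sigma^*$ contain the words whose projection to $\{r_j,\dots,r_n\}$ lies in $r_j((r_{j+1}+\dots+r_n)r_j)^*$. Each $M_j$ has a deterministic automaton with three states. By downward induction on $j$, their intersection is a single word $w$ of length $2^n-1$.

The query $\big((\Sigma\langle A\rangle)^*+(\Sigma^*\setminus\{w\})\big)(x,y)$ therefore has polynomial size. Its first summand matters only for $w$, so it is 1-lean by Example 1. On the path spelling $w$ it needs $2^n-1$ teeth of type $A$. By Lemma 1, every rewriting under $\mathcal P_A$ has a disjunct with at least $(2^n-5)/4$ atoms.

## 6 Restricting the Path Expressions

Query languages such as NCQs are defined by restricting each atom separately. We now ask how generous such a restriction can be if it has the standard closure properties.

A *positive variety* $\mathcal V$ assigns to each finite alphabet a set of regular languages. It must be closed under finite unions, finite intersections, left and right quotients by words, and inverse images under morphisms of free monoids. A *$\mathcal V$-query* is a UC2RPQ whose languages belong to $\mathcal V$, over finite alphabets of letters.

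Cano Gómez and Pin [8, 9] proved that there is a largest positive variety $\mathcal W$ that does not contain $(ab)^*$. They also proved that membership in $\mathcal W$ is decidable, and that $\mathcal W$ is closed under concatenation and shuffle.

**Definition 5 (Forced Loop).** A language $L$ has a *forced loop* if there are words $x,u,v,y$ with
$$x(uv)^*y\subseteq L\qquad\text{and}\qquad x\{u,v\}^*uu\{u,v\}^*y\cap L=\emptyset.$$

For example, $(rpp^-)^*$ has a forced loop with $u=r$ and $v=pp^-$.

**Lemma 5.** *If no language of $q$ has a forced loop, then $q$ is 2-lean.*

**Theorem 4.** *For a positive variety $\mathcal V$, the following are equivalent.*

1. *Every $\mathcal V$-query is rewritable under every tame TBox.*
2. *Every $\mathcal V$-query with one atom is rewritable under $\{\exists s.\top\sqsubseteq X,\ X\sqsubseteq\exists p.\top\}$.*
3. *$(rpp^-)^*(x,y)$ is not a $\mathcal V$-query.*
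4. *$\mathcal V$ does not contain $(ab)^*$, that is, $\mathcal V\subseteq\mathcal W$.*

The commutative regular languages and the languages of permutation automata each form a positive variety without $(ab)^*$. So they lie in $\mathcal W$, along with their unions, intersections, concatenations and shuffles. This covers all NCQ atoms. It also covers conditions such as "the walk uses $r$ and $t^-$ and performs an even number of tests $\langle A\rangle$".

## 7 Conclusion and Future Work

We identified the UC2RPQs that remain rewritable under every DL-Lite$_{\mathcal R}$ or $\mathcal{ELH}i^{ql}$ ontology. Among tame TBoxes, conjunction and recursion exclude no further queries: the class is determined by the permitted role inclusions. Lean queries properly extend NCQs and restore the closure property of the relational setting.

Algorithm 1 enumerates all summaries and is not meant for direct implementation. A goal-directed version for $\mathcal W$-queries would be a natural next step. We have not shown that the doubly exponential bound in Theorem 3 is attained, and we leave data tests for future work.

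## A Additional Preliminaries

**Canonical models.** Queries are preserved under homomorphisms. We ignore concept names that occur in neither the TBox nor the query, and use three standard facts about $\mathcal{ELHI}$ (see [4]).

- **(U1)** For each set $\tau$ of concept names, the chase yields a tree-shaped model $U_\tau$ of $\mathcal T$ whose root satisfies $\tau$. It maps homomorphically into every model of $\mathcal T$, with the root sent to any chosen element that satisfies $\tau$. The roles from a parent to a child are exactly the superroles of one role.
- **(U2)** Let $\mathrm{tp}(a)$ be the set of concept names entailed at $a$ by $\mathcal T$ and $\mathcal A$. Close the role assertions of $\mathcal A$ under $\sqsubseteq^*$, and attach a copy of $U_{\mathrm{tp}(a)}$ with root $a$ at each node $a$. The result $U(\mathcal A)$ is a model of $\mathcal T$, and every homomorphism from $\mathcal A$ into a model of $\mathcal T$ extends to it. Hence $\mathcal T,\mathcal A\models q(\vec a)$ iff $U(\mathcal A)\models q(\vec a)$.
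- **(U3)** It is decidable whether $\mathcal T,\mathcal A\models q(\vec a)$.

If $\mathcal T$ has level $i$, then every non-empty set of superroles of members of an $i$-admissible set is $i$-admissible.

**Combs.** Fix a tooth type and a new symbol $\#$. A word $w$ of letters and symbols $\#$ describes a *segment* $[w]$. Start with one node and read $w$ from left to right:

- a role adds an edge with that role to a new current node;
- a test $\langle A\rangle$ asserts $A$ at the current node;
- $\#$ attaches a tooth at the current node.

The first and last current nodes are the *ends* of the segment. They may coincide.

Let $\varphi$ be a C2RPQ with atoms $L_j(x_j,y_j)$ for $1\le j\le m$, and let $w_1,\dots,w_m$ be arbitrary such words. Take the disjoint union of the $[w_j]$, name the ends of $[w_j]$ by $x_j$ and $y_j$, and identify ends with the same name. We call the result a *comb* over $\varphi$, and the images of the ends its *junctions*. A comb *satisfies* a query if it does so at the answer tuple of $\varphi$.

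**Uses of teeth.** Consider a match in $G+S$. Let $S_0\subseteq S$ contain the nodes whose tooth has a tip that is the image of a variable. Then $|S_0|\le\ell$.

A *use* is a subwalk at a node $a\in S\setminus S_0$. For the tooth type $A$, it is a test $\langle A\rangle$ at $a$. For the type $\{c,d\}$, it is a step from $a$ to the tip of its tooth followed by a step back. Each use is a closed walk. Tips carry no concept assertions, so outside their uses the walks of the match lie in $G+S_0$.

## B Proofs for Section 3

**Lemma 1 (Rewritings Need Few Teeth).**

*Proof.* For an ABox $\mathcal B$, let $S_{\mathcal B}$ be the set of nodes with an outgoing $s$-edge. If $\mathcal B$ mentions neither $X$ nor $f$, then
$$\mathcal P_\theta,\mathcal B\models q(\vec b)\iff \mathcal B+S_{\mathcal B}\models q(\vec b).\tag{1}$$
Indeed, adding the required $X$- and $f$-assertions to $\mathcal B+S_{\mathcal B}$ gives a model that maps into every model of $\mathcal P_\theta$ and $\mathcal B$.

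Suppose $G+S\models q(\vec a)$. We may assume that $G$ does not mention $s,f,X$. Let $\mathcal A$ be $G$ with $s(a,a)$ added for each $a\in S$. By (1), the rewriting has a match in $\mathcal A$ at $\vec a$.

The labels of the walks of this match define a comb $E$ without $\#$ over the matched disjunct. Let $\vec e$ be its answer tuple. Following the walks gives a homomorphism $h:E\to\mathcal A$ with $h(\vec e)=\vec a$. In particular, $E$ mentions neither $X$ nor $f$. Since $E$ satisfies the rewriting, (1) gives $E+S_E\models q(\vec e)$.

Delete the $s$-edges of $E$, which $q$ cannot traverse. Each segment falls into subpaths, and every node of $S_E$ is a junction or an endpoint of a subpath. There are two kinds of connected components.

- The components that contain a junction are made of the first and last subpaths of the segments. There are at most $2m$ junctions and $2m$ such subpaths, and each of these subpaths has at most one endpoint that is not a junction. Together these components contain at most $4m$ nodes of $S_E$.
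- Every other component is a single subpath and contains at most two nodes of $S_E$.

A match of $q$ meets at most $\ell$ components, counting each tooth with its component. Hence $E+S''\models q(\vec e)$ for some $S''\subseteq S_E$ of size at most $4m+2\ell$.

Now $h(S'')\subseteq S$, and $h$ extends to a homomorphism from $E+S''$ to $\mathcal A+h(S'')$. As $q$ does not mention $s$, we obtain $G+h(S'')\models q(\vec a)$. ∎

**Lemma 2 (From Teeth to Leaves).**

*Proof.* Let $(G,\vec a)$ be a support, and fix a match in it. Only names of $q$ occur in $G$. For each concept name $A$, regard the $A$-assertions as teeth attached to the rest of $G$. By minimality there are at most $k_A$ of them.

Let $\Lambda$ be the set of $i$-leaves that carry no concept assertion and are not images of variables. No two members of $\Lambda$ are adjacent, since they would form a component that the match does not reach. Every visit of a walk to $b\in\Lambda$ comes from the neighbour of $b$ and returns there at once. It reads $cd^-$ for some $c,d$ in the edge label of $b$.

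Form $H$ by deleting $\Lambda$ from $G$ and adding teeth as follows. A node receives a tooth of type $\{c,d\}$ if it had a neighbour in $\Lambda$ whose edge label contains $c$ and $d$. These are $i$-tooth types, and $H\models q(\vec a)$. There is a homomorphism from $H$ to $G$ that fixes the old nodes and maps tips into $\Lambda$.

Apply boundedness to each type $\{c,d\}$ in turn, treating the remaining teeth of other types as part of the underlying graph. This leaves a subgraph $H'\models q(\vec a)$ with at most $\sum k_{\{c,d\}}$ tips. Its image in $G$ satisfies $q(\vec a)$, so by minimality it is all of $G$. Hence $|\Lambda|\le\sum k_{\{c,d\}}$.

There are at most $\ell+\sum k_A$ further $i$-leaves, and the bound follows. ∎

## C Proofs for Section 4

**Lemma 3 (Soundness and Completeness).**

*Proof.* The algorithm terminates by (U3).

*Soundness.* Suppose the conjunction for a summary $(\mathcal B,\vec b)$ holds in $\mathcal A$ under an assignment $\pi$. In $U(\mathcal A)$, interpret each $e_{zz'}$ as the set of pairs joined by a walk with label in $L_{zz'}$. The result $\mathcal I$ is a model of $\mathcal T$.

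The map $\pi$ is a homomorphism from $\mathcal B$ to $\mathcal I$. This holds because each $q_A$ is a rewriting, and because every $R_{zz'}$-walk in $\mathcal A$ yields an $L_{zz'}$-walk in $U(\mathcal A)$. By (U2), $\mathcal I\models q^+(\pi(\vec b))$. Replacing each $e_{zz'}$-step by a walk that defines it gives $U(\mathcal A)\models q(\pi(\vec b))$.

*Completeness.* Suppose $U(\mathcal A)\models q(\vec a)$. Choose a support $(G,\vec a)$ with $G\subseteq U(\mathcal A)$, and a match in it. *Mark* a node of $\mathcal A$ if its tree, root included, contains one of the following:

- the image of a variable;
- a concept assertion of $G$;
- a node of $G$ other than the root.

In the third case, take a deepest node of $G$ in that tree. If it has no role assertion in $G$, it is the image of a variable. Otherwise it is an $i$-leaf of $G$ by (U1). The trees are disjoint, so at most $k+\ell$ nodes are marked. They include the nodes of $\vec a$.

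Let $\mathcal B$ have the marked nodes. It contains $A(y)$ for each $A\in\mathrm{tp}(y)$, and $e_{zz'}(y,y')$ whenever $\mathcal A$ has an $R_{zz'}$-walk from $y$ to $y'$. The conjunction for $(\mathcal B,\vec a)$ holds in $\mathcal A$ under the identity. It remains to show that $U(\mathcal B)\models q^+(\vec a)$, since then $(\mathcal B,\vec a)$ is a summary up to renaming of nodes.

By (U1), the tree of each marked node $y$ maps into $U(\mathcal B)$ with $y$ fixed. These maps give images for all variables. Fix an accepting run on each walk of the match, and cut the walk at every visit to a marked node. The graph $G$ has no concept assertions or tree edges at unmarked nodes of $\mathcal A$, so each piece is of one of two kinds.

- It lies in the tree of one marked node. We map it into $U(\mathcal B)$ with that tree.
- It joins two marked nodes and uses only role assertions between nodes of $\mathcal A$. If the run goes from $z$ to $z'$ on it, we replace it by one $e_{zz'}$-step of $\mathcal B$.

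This gives a match of $q^+$ in $U(\mathcal B)$. ∎

**Lemma 4 (Atomic Queries).**

*Proof.* Under a DL-Lite$_{\mathcal R}$ TBox, an atomic query rewrites into a union of single atoms $B(x)$, $r(x,y)$ and $\varepsilon(x,x)$ [7]. Its supports have at most one assertion.

Let $\mathcal T$ be in $\mathcal{ELH}i^{ql}$. In this proof we count $\top$ as a concept name, but not as a filler.

*Claim.* Suppose $\tau\ni\top$ is closed under the conjunction axioms of $\mathcal T$ and under all entailed inclusions $B\sqsubseteq C$ between concept names. Then $\mathcal T\models\bigsqcap\tau\sqsubseteq C$ implies $C\in\tau$.

To prove this, chase a single node $a$ labelled $\tau$, creating a fresh child for each applicable existential axiom. Suppose $C$ is the first new name derived at $a$. It must come from an axiom $\exists r.A\sqsubseteq C$ and a child $b$, created by an axiom $B\sqsubseteq\exists r'.D$ with $B\in\tau$ and $r'\sqsubseteq^*r$.

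If $A=\top$, then $\mathcal T\models B\sqsubseteq C$. Otherwise $r$ and $r'$ are role names. Then $a$ affects the subtree of $b$ only through axioms $\exists t^-.\top\sqsubseteq E$, which ignore the labels of $a$. So again $\mathcal T\models B\sqsubseteq C$. In both cases $C\in\tau$, a contradiction. This proves the claim.

Given $\mathcal A$, define inductively when $A$ is *linear* at a node $a$:

- $A=\top$, or $A(a)\in\mathcal A$;
- some $B$ with $\mathcal T\models B\sqsubseteq A$ is linear at $a$;
- $\exists r.B\sqsubseteq A$ is in $\mathcal T$, $r'(a,b)\in\mathcal A$ for some $r'\sqsubseteq^*r$, and $B$ is linear at $b$.

Let $\lambda(a)$ be the set of names entailed by the conjunction of the names that are linear at $a$. By the claim, every name in $\lambda(a)$ is linear at $a$ or is entailed by the right-hand side of a conjunction with $n\ge2$. So every filler in $\lambda(a)$ is linear at $a$.

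It follows that the labelling $\lambda$ respects all axioms $\exists r.A\sqsubseteq C$ along the edges of $\mathcal A$, closed under $\sqsubseteq^*$. Attaching the trees $U_{\lambda(a)}$ thus gives a model, and $\lambda=\mathrm{tp}$.

The three rules define an automaton whose states are concept names and which stops at $\top$. So $B$ is linear at $x$ iff $\exists y\,L_B(x,y)$ holds, for a regular language $L_B$. Each word of $L_B$ consists of role names followed by at most one test or inverse.

Hence $C(x)$ rewrites into the union of the queries $\bigwedge_{B\in\tau}L_B(x,y_B)$, over all $\tau\ni\top$ with $\mathcal T\models\bigsqcap\tau\sqsubseteq C$. This union is 1-lean by Example 1. ∎

**Theorem 1 (Characterization).**

*Proof.* The probes are tame by Lemma 4, so (1) implies (2). Lemmas 1, 2 and 3 give (2)⇒(3), (3)⇒(4) and (4)⇒(1).

For the last sentence, $\mathcal{ELH}i^{ql}$ consists of tame TBoxes of level 1 and contains the probes for all 1-tooth types. The same holds for DL-Lite$_{\mathcal R}$ at level 2. ∎

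**Theorem 2 (Closure).**

*Proof.* By Theorem 1, a closed class contains only lean queries. By Lemma 4, it remains to show the following. If $q$ is $i$-lean, $\mathcal T$ has level $i$, and all $q_A$ are $i$-lean, then a rewriting $q'$ of $q$ under $\mathcal T$ is $i$-lean.

Let $(D,\vec a)$ be a support of $q'$. Choose a support $G\subseteq U(D)$ of $q$ at $\vec a$, and mark nodes as in the proof of Lemma 3. We select subgraphs of $D$.

- $D_0$ contains the marked nodes. For each role assertion of $G$ between nodes of $D$, it also contains one assertion of $D$ that implies it through $\sqsubseteq^*$.
- For each marked $y$ and each $A\in\mathrm{tp}(y)$, let $D_{y,A}\subseteq D$ be a support of $q_A$ at $y$.

Let $D'$ be their union. Each marked node has the same entailed concept names in $D'$ as in $D$, so $G$ maps into $U(D')$ with $\vec a$ fixed. Hence $D'\models q'(\vec a)$, and $D'=D$ by minimality.

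The number and the $i$-weights of the graphs $D_{y,A}$ are bounded independently of $D$. They contain all concept assertions of $D$. An $i$-leaf of $D$ with a role assertion in some $D_{y,A}$ is an $i$-leaf of that graph, so there are boundedly many such leaves.

Any other $i$-leaf $b$ of $D$ has all its role assertions in $D_0$. If $b$ is unmarked, it has the same neighbours in $G$ as in $D_0$. Every role in its edge label in $G$ is a superrole of one in its edge label in $D$, so $b$ is an $i$-leaf of $G$. The numbers of marked nodes and of $i$-leaves of $G$ are bounded, which completes the proof. ∎

## D Proofs for Section 5

Fix $q$ and a tooth type $\theta$. Let $m$ be the largest number of atoms in a disjunct, and let $V$ be the set of all quantified variables. All combs below are over disjuncts of $q$. We abstract segments by the partial matches they admit, following the approach to containment in [6].

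**Profiles.** Consider a partial map $\nu$ from $V$ to the nodes of a segment $[w]$. Its *ports* are the two ends and the variables in $\mathrm{dom}(\nu)$. Its *profile* records:

- the domain of $\nu$;
- which ports denote the same node;
- all pairs $((\alpha,z),(\beta,z'))$ such that some walk in $[w]$ from port $\alpha$ to port $\beta$ has its label in $L_{zz'}$.

Let $\mu(w)$ be the set of profiles of all such maps. A profile has polynomial size. So the number $K$ of values of $\mu$ is at most $2^{2^{\mathrm{poly}(|q|)}}$. If $V=\emptyset$, each value is a single profile and $K\le2^{\mathrm{poly}(|q|)}$.

**Lemma 6 (Composition).** *The values $\mu(u)$ and $\mu(v)$ determine $\mu(uv)$. The underlying disjunct and the values $\mu(w_j)$ determine whether a comb satisfies $q$. Both can be computed in time exponential in $|q|$, and in polynomial time if $V=\emptyset$.*

*Proof.* In both cases a graph is obtained from segments by identifying ends. Every placement of variables in this graph splits into placements in the segments with disjoint domains. Conversely, every such family of placements combines into one.

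The equalities between ports are generated by those within the segments and by the identifications. Cutting a walk at every visit to the image of an end leaves pieces that each lie in one segment. So the walk relation between ports is the transitive closure of the segment relations together with the pairs $((\alpha,z),(\beta,z))$ for equal ports $\alpha,\beta$.

This determines the profiles of $[uv]$. It also determines whether a placement extends to a match of a given disjunct, because the answer tuple consists of junctions. It suffices to try every choice of one profile per segment. There are exponentially many choices, and only one if $V=\emptyset$. ∎

An occurrence of $\#$ in a comb is *critical* if the comb satisfies $q$ but ceases to do so when that occurrence is deleted. A *pump* is a comb with a word $w_j=uv\#u'$ in which the displayed $\#$ is critical and
$$\mu(uv\#)=\mu(u),\qquad \mu(v\#u')=\mu(u').$$

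**Lemma 7 (Pumping).** *If there is a pump, then $q$ is not $\theta$-bounded. Otherwise $q$ is $\theta$-bounded by $\ell+mK^2$.*

*Proof.* Given a pump, replace $w_j$ by $u(v\#)^nu'$. This word has the same value as $w_j$, so the new comb satisfies $q$. Deleting any one of the $n$ displayed occurrences gives a word with value $\mu(uvu')$. So all $n$ occurrences are critical.

They sit at distinct nodes, since one of two teeth at the same node can be deleted without affecting $q$. Let $G$ be the comb with every $\#$ deleted, and let $S$ be the set of nodes at which teeth were attached. Then $G+S$ satisfies $q$. If $S'\subseteq S$ omits the node of a critical occurrence, then $G+S'$ maps into the comb without that occurrence, so it does not satisfy $q$. Hence at least $n$ teeth are needed, for every $n$.

Now suppose there is no pump. Then no word of a comb has more than $K^2$ critical occurrences. Otherwise two of them would agree both on the value of the prefix ending with the occurrence and on the value of the suffix after it. The factor after the first, up to and including the second, would serve as $v\#$ in a pump.

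Let $G+S\models q(\vec a)$, fix a match, and define $S_0$ and uses as in Appendix A. In the labels of the walks, replace each use by $\#$. The resulting comb satisfies $q$, since the original labels can be read along its segments. It maps into $G+S$, with its answer tuple sent to $\vec a$ and everything but its teeth sent into $G+S_0$.

Delete occurrences of $\#$ for as long as the comb still satisfies $q$. The remaining ones are critical, so there are at most $mK^2$. The image of the resulting comb lies in $G+S'$ for some $S'\subseteq S$ with $|S'|\le\ell+mK^2$. ∎

**Theorem 3 (Complexity).**

*Proof. Upper bounds.* By Theorem 1 and Lemma 7, $q$ fails to be $i$-lean iff there is a pump for some $i$-tooth type. Guess the type, the disjunct and the index $j$. Guess $u,v,u'$ and the other words letter by letter over the signature of $q$, storing only their values. Lemma 6 allows us to update these values and to check the conditions on a pump.

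This takes nondeterministic exponential space, and polynomial space if $V=\emptyset$. Savitch's theorem gives the upper bounds. Item 3 follows from Lemmas 7 and 2.

*PSpace-hardness.* Universality of regular expressions is PSpace-hard [17]. Given a language $L$ over a set $\Sigma$ of role names, take fresh names $t,A$ and put
$$q(x,y)=\big(\Sigma^*(t\langle A\rangle)^*+Lt^*\big)(x,y).$$
If $L=\Sigma^*$, then $q$ is equivalent to the NCQ $\Sigma^*(x,v)\land t^*(v,y)$, so it is 2-lean.

Otherwise pick $w\notin L$. The segment $[w(t\langle A\rangle)^n]$, with its ends as answer tuple, is a support with $n$ concept assertions. So $q$ is not even 0-lean.

*ExpSpace-hardness.* By [13, Theorem 11], it is ExpSpace-hard to decide containment $q_1\subseteq q_2$ for conjunctions of atoms with languages $r$ and $(r_1+\dots+r_n)^*$, over a set $\Sigma$ of role names. We make both queries Boolean by adding an atom $X_j(x_j)$ for the $j$-th answer variable, with $X_j$ fresh. This preserves containment and non-containment.

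Rename the variables apart, take fresh names $g,t,A,B$, and define the Boolean queries
$$\begin{aligned}
q_1'&=q_1\land B(y)\land\bigwedge_{x\in\mathrm{vars}(q_1)}g(y,x),\\
q_2'&=q_2\land(t\langle A\rangle)^*(y',y'')\land B(y'')\land\bigwedge_{x\in\mathrm{vars}(q_2)}(g\Sigma^*)(y',x).
\end{aligned}$$
Let $q=q_1'\land q_2'$.

Suppose $q_1\subseteq q_2$, and consider a match of $q_1'$. The subgraph used by $q_1$ satisfies $q_2$, and all its nodes are reachable from the image of $y$ by words in $g\Sigma^*$. Sending $y'$ and $y''$ to the image of $y$ gives a match of $q_2'$. So $q$ is equivalent to the NCQ $q_1'$, and is 2-lean.

Suppose instead that some finite graph $D$ over $\Sigma$ and the $X_j$ satisfies $q_1$ but not $q_2$. For $n\ge1$, extend $D$ by:

- a node $h$ with $B(h)$ and with $g$-edges to all nodes of $D$;
- a node $o$ with all labels $X_j$ and with a loop for each role in $\Sigma$;
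- a $t$-path $h_0,\dots,h_n$ with $g(h_0,o)$, $B(h_n)$ and $A(h_1),\dots,A(h_n)$.

This graph satisfies $q$. In any match, $y'$ is sent to $h$ or $h_0$, the only nodes with outgoing $g$-edges. It cannot be sent to $h$, as $q_2$ would then match in $D$. So every match uses all $n$ assertions of $A$, and $q$ is not 0-lean. ∎

## E Proofs for Section 6

**Lemma 8 (Dropping Loops).** *Let $L$ have no forced loop, and let it be accepted by an automaton with $N$ states. If $u_0v_1u_1\cdots v_nu_n\in L$, then $u_0v_1^{e_1}u_1\cdots v_n^{e_n}u_n\in L$ for some exponents $e_j\ge0$ of which at most $N4^N$ are non-zero.*

*Proof.* Choose exponents with as few non-zero entries as possible. Drop the factors with exponent zero, merge the adjacent $u$'s, and rename each remaining $v_j^{e_j}$ as $v_j$. Now $u_0v_1\cdots v_nu_n\in L$, and no choice of exponents with a zero entry gives a word of $L$. We show that $n\le N4^N$.

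Fix an accepting run. For $1\le j\le n$, define:

- $z_j$, the state of the run after $v_j$;
- $F_j$, the set of states reachable from an initial state by a word in $u_0v_1^*\cdots u_{j-1}v_j^*$;
- $B_j$, the set of states from which some word in $u_jv_{j+1}^*\cdots v_n^*u_n$ is accepted.

If $n>N4^N$, then two indices $h<j$ have the same triple. Put
$$x_0=u_0v_1\cdots u_{h-1}v_h,\qquad u=u_hv_{h+1}\cdots v_{j-1}u_{j-1},\qquad v=v_j,\qquad y=u_jv_{j+1}\cdots v_nu_n,$$
and let $x=x_0uv$. Since $z_h=z_j$, we have $x(uv)^*y\subseteq L$.

A word in $uv^*$ can lead from $F_h$ only to states in $F_j=F_h$. It can lead into $B_j$ only from states in $B_h=B_j$. Every word of $x\{u,v\}^*uu\{u,v\}^*y$ belongs to
$$x_0\,(uv^*)^*\;u\;(uv^*)^*\,y.$$
An accepting run on such a word would therefore read the middle $u$ from a state of $F_h$ to a state of $B_j$. By the definitions of $F_h$ and $B_j$, this would give a word of $L$ with $e_j=0$, which is impossible.

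So $x,u,v,y$ is a forced loop, a contradiction. ∎

**Lemma 5 (Languages without Forced Loops).**

*Proof.* Let $q$ have at most $m$ atoms per disjunct, with automata of at most $N$ states. Fix a 2-tooth type $\theta$ and a match in $G+S$.

Factor the label of each walk so that the $v_j$ are the labels of its uses. Uses are closed walks, so omitting or repeating them gives a walk with the same endpoints. By Lemma 8, we can choose each walk so that its uses occur at no more than $N4^N$ nodes.

Thus $q$ is $\theta$-bounded by $\ell+mN4^N$, and Lemma 2 applies. ∎

**Theorem 4 (Positive Varieties).**

*Proof.* (1)⇒(2) holds because the TBox in (2) is tame.

(2)⇒(3). The graphs in Example 2 show that $(rpp^-)^*(x,y)$ is not $\{p\}$-bounded. By Lemma 1, it is not rewritable under the TBox in (2).

(3)⇒(4). Suppose $(ab)^*\in\mathcal V$. A word over $\{a,b,c\}$ lies in $(abc)^*$ iff its three projections to two letters lie in $(ab)^*$, $(bc)^*$ and $(ac)^*$, respectively. So $(abc)^*$ is an intersection of three inverse morphic images of $(ab)^*$, and belongs to $\mathcal V$. Renaming the letters gives $(rpp^-)^*\in\mathcal V$.

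(4)⇒(1). By Lemma 5 and Theorem 1, it suffices to show that no $L\in\mathcal V$ has a forced loop. Suppose $x,u,v,y$ is one. Let $\eta$ be the morphism with $\eta(a)=u$ and $\eta(b)=v$, and put
$$M=\{w\in\{a,b\}^*\mid x\,\eta(w)\,y\in L\}.$$
Then $M\in\mathcal V$ and $(ab)^*\subseteq M$, and no word of $M$ contains $aa$. Swapping $a$ and $b$ gives a language $M'\in\mathcal V$ that contains $(ba)^*$ and has no word containing $bb$.

The language
$$\{w\mid wab\in M\}\cap\{w\mid bwa\in M'\}$$
belongs to $\mathcal V$ and contains $(ab)^*$. Its words contain neither $aa$ nor $bb$, do not begin with $b$, and do not end with $a$. So it equals $(ab)^*$, which contradicts (4). ∎
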